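# A short convergence proof for the frozen-delay iteration in optimal control with hydraulic delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Clerget, Grimaldi, Chèbre and Petit (2018) for optimal control with an input-dependent hydraulic delay. The hypotheses are theirs: smooth data with global bounds on derivatives, a flow rate bounded away from zero, a cost bounded below, a bounded initial sublevel set and a large enough proximal weight. For any choice of local solutions of the auxiliary problems, the cost decreases, while the steps and the stationarity residuals tend to zero. The variation of the delay is handled by one exact balance identity and one integration by parts. Lipschitz continuity of the cost gradient, on which the original argument rests, is not needed.

*Keywords:* Optimal control, hydraulic delays, proximal methods, convergence analysis.

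## 1. INTRODUCTION

When an input reaches a plant through a pipe and also sets the flow rate, the transport delay depends on the control. Stationarity conditions for such systems were obtained by Clerget et al. (2016). To solve them, Clerget et al. (2018) freeze the delay at its current value, add a linear correction and a proximal term to the cost, minimize, and repeat. Their Theorem 6 states that this iteration decreases the cost and is asymptotically stationary.

Their proof is an outline. It writes each iteration as a perturbed gradient step and defers two estimates: a bound on the perturbation, and the Lipschitz continuity of the gradient on bounded subsets of $L^2$. The second is delicate, because the gradient involves the inverse of the delay law, the derivative of that inverse, and an $L^2$ function evaluated at a control-dependent time. A detailed convergence proof appeared in Clerget and Petit (2021). We have not examined the text of that proof, so our comparisons refer to the strategy laid out in 2018.

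The underlying difficulty is familiar from the study of differentiability with respect to delays, see Hale and Ladeira (1991), Hartung and Turi (1997) and Nishiguchi (2019). Translating an $H^1$ function by $\eta$ is a differentiable operation with values in $L^2$, but the remainder need not be quadratic. A single corner already gives a remainder of order $\eta^{3/2}$.

In this paper, we observe that for a hydraulic delay the relevant remainder, multiplied by the flow rate, is exactly the time derivative of a quantity of second order. This is identity (19). It lets us compare the true and frozen costs directly. We never differentiate the delay law with respect to the control. Nor do we compare the inverse delay laws, the sensitivity terms or the gradients of two different controls. The two deferred estimates come out as by-products.

The other ingredients are standard. Step 1 below is the classical Hamiltonian increment argument, used for instance to analyze the method of Sakawa and Shindo (1980) and its extension to constant state delays by Katz et al. (2026). Step 4 is the usual sufficient-decrease argument for first-order models, *cf.* Mairal (2013) and Drusvyatskiy et al. (2016). Measuring transport by volume rather than time is also a known idea, see Zenger and Niemi (2009).

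We first state the problem, then recall the algorithm and prove the theorem. We close with an example.

## 2. NOTATIONS AND PROBLEM STATEMENT

Let $T>0$. Unless stated otherwise, the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the $L^2$ inner product $\langle\cdot,\cdot\rangle$ are taken on $[0,T]$. We write $H^1$ for the absolutely continuous functions with derivative in $L^2$, normed by $\|\psi\|_\infty+\|\dot\psi\|_2$.

The data are a state $x_0\in\mathbb R^m$, a symmetric positive definite $p\times p$ matrix $P$, and smooth functions $L(t,x,u)\in\mathbb R$, $f(t,x,u,y)\in\mathbb R^m$ and $\phi(u)>0$, where $u,y\in\mathbb R^p$. A past input $u_0$ with derivative $v_0\in L^2$ is given on $[r_0,0]$, with $\int_{r_0}^0\phi(u_0)=1$.

A control $v\in L^2([0,T],\mathbb R^p)$ is extended by $v_0$ on $[r_0,0)$ and by zero outside $[r_0,T]$. It determines the input $u(t)=u_0(0)+\int_0^tv$ on $[r_0,T]$, and the delay law $r$ through

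$$\int_{r(t)}^t\phi(u(s))\,ds=1,\qquad t\in[0,T].\tag{1}$$

With $\Phi(t)=\int_{r_0}^t\phi(u)$, we have $r=\Phi^{-1}(\Phi-1)$. Hence $r$ is $C^1$, $r(0)=r_0$, $r_0\le r(t)<t$, and the delayed input $y=u\circ r$ satisfies

$$\phi(y)\,\dot r=\phi(u).\tag{2}$$

**Problem statement:** minimize

$$J(v)=\int_0^TL(t,x,u)\,dt+\tfrac12\langle v,Pv\rangle,\qquad\text{where }\ \dot x=f(t,x,u,u\circ r),\quad x(0)=x_0 .$$

## 3. ALGORITHM AND CONVERGENCE

We describe the algorithm through the delay-free system in which $u$ and $y$ are independent inputs. Put $z=(u,y)$ and $\mathcal H(t,x,z,\lambda)=L(t,x,u)+\lambda^Tf(t,x,z)$. For any $z\in L^2([0,T],\mathbb R^{2p})$, let

$$\dot x=f(t,x,z),\quad x(0)=x_0,\qquad\dot\lambda=-\nabla_x\mathcal H(t,x,z,\lambda),\quad\lambda(T)=0,\tag{3}$$

and set

$$I(z)=\int_0^TL(t,x,u)\,dt,\qquad\Gamma(z)=\nabla_z\mathcal H(\cdot,x,z,\lambda).\tag{4}$$

Given a control $v$, take $z=(u,u\circ r)$, so that $J(v)=I(z)+\frac12\langle v,Pv\rangle$. Write $\Gamma(z)=(a,b)$, that is, $a=L_u^T+f_u^T\lambda$ and $b=f_y^T\lambda$. With $\phi'=\partial\phi/\partial u$, the sensitivity term and the second adjoint state of Clerget et al. (2018) are

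$$\mathcal S_v(s)=\left(\int_s^{r^{-1}(\min(s,r(T)))}\frac{b(t)^Tv(r(t))}{\phi(y(t))}\,dt\right)\phi'(u(s)),\tag{5}$$

$$-\dot\nu=a+\mathbb 1_{[0,r(T)]}\,(r^{-1})'\;b\circ r^{-1}+\mathcal S_v^T,\qquad\nu(T)=0.\tag{6}$$

The indicator is zero if $r(T)<0$. The stationarity residual is $g_v=Pv+\nu$.

For an increment $h\in L^2([0,T],\mathbb R^p)$, extended by zero, we always write $k(t)=\int_0^th$. In particular $k=0$ on $[r_0,0]$. The corrected cost with the delay frozen at $r$ is

$$M_v(h)=I\big(u+k,\,(u+k)\circ r\big)+\tfrac12\langle v+h,P(v+h)\rangle+\int_0^T\mathcal S_vk\,dt,\tag{7}$$

and the auxiliary problems are

$$\mathcal P_{n+1}:\quad\min_{v_{n+1}\in L^2}\ M_{v_n}(v_{n+1}-v_n)+\frac\alpha2\|v_{n+1}-v_n\|_2^2 .$$

We keep the original hypotheses.

*Assumption 1.* The derivatives $\nabla^2L$, $\nabla f$ and $\nabla\phi$ are globally bounded by a constant $K$ and are $K$-Lipschitz.

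*Assumption 2.* The cost $J$ has a lower bound $J^*\in\mathbb R$.

*Assumption 3.* The flow rate $\phi$ has a lower bound $\phi_{\min}>0$.

*Remark 4.* We use Assumption 1 only in the variables $(x,u,y)$, uniformly in $t$. It makes $f$ globally Lipschitz in $(x,z)$ and gives $L$ at most quadratic growth, so (3) and (4) are well defined. In the variable $t$, we use only continuity and the fact that $f_y$ is Lipschitz in all its arguments on bounded sets.

*Definition 5.* A sequence $(v_n)_{n\ge1}$ is *$\alpha$-admissible* if each $v_{n+1}$ is a local or global solution of $\mathcal P_{n+1}$. We denote by $\mathcal X$ the set of controls $v$ whose sublevel set $\{w:J(w)\le J(v)\}$ is bounded in $L^2$.

The following is Theorem 6 of Clerget et al. (2018), with the decrease made explicit.

**Theorem 6.** *Let Assumptions 1–3 hold and let $v_1\in\mathcal X$. There is $\alpha_0>0$, depending only on the data and on $v_1$, such that for $\alpha\ge\alpha_0$ every $\alpha$-admissible sequence starting from $v_1$ satisfies*

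$$J(v_n)-J(v_{n+1})\ \ge\ \frac\alpha2\|v_{n+1}-v_n\|_2^2\ \ge\ \frac1{4\alpha}\|g_{v_n}\|_2^2,\qquad n\ge1.\tag{8}$$

*In particular, $J(v_n)$ decreases monotonically, strictly as long as $g_{v_n}\ne0$, and*

$$\lim_{n\to\infty}\|g_{v_n}\|_2=0,\qquad\lim_{n\to\infty}\|v_{n+1}-v_n\|_2=0 .$$

**Proof.** Let $R$ bound the $L^2$ norm on the sublevel set of $v_1$. In Steps 1–3, we fix a control $v$ with $\|v\|_2\le R$, together with its associated $u,r,y,z,x,\lambda,a,b$. The constants $C$, and those implicit in $O(\cdot)$, depend only on the data and on $R$. For an increment $h$ we put $\delta=\|h\|_2$, so that $\|k\|_\infty\le\sqrt T\delta$.

Since $|u|\le C$ on $[r_0,T]$, equation (2) and Assumption 3 give $1/C\le\dot r\le C$. A change of variables then yields

$$\|\psi\circ r\|_2\le C\|\psi\|_{L^2(\mathbb R)}\qquad\text{for all }\psi\in L^2(\mathbb R).\tag{9}$$

As $\dot y=(v\circ r)\,\dot r$, it follows that $\|z\|_{H^1}\le C$.

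*Step 1: the delay-free system.* We show that

$$\|x\|_{H^1}+\|\lambda\|_{H^1}+\|\Gamma(z)\|_2\le C,\tag{10}$$

and that, for every $\bar z\in L^2$, however large,

$$\|\Gamma(\bar z)-\Gamma(z)\|_2\le C\|\bar z-z\|_2,\tag{11}$$

$$|I(\bar z)-I(z)-\langle\Gamma(z),\bar z-z\rangle|\le C\|\bar z-z\|_2^2.\tag{12}$$

Here $\nabla$ denotes differentiation in $(x,z)$. The functions $f$ and $\nabla L$ grow at most linearly, and $\nabla f$ is bounded. Grönwall's lemma therefore bounds $\|x\|_\infty$, and then $\|\lambda\|_\infty$. Thus $\dot x$, $\dot\lambda$ and $\Gamma(z)$ are bounded pointwise by $C(1+|z|)$, which proves (10).

Let bars denote evaluation at a second point. Using

$$\nabla\bar f^{\,T}\bar\lambda-\nabla f^T\lambda=\nabla\bar f^{\,T}(\bar\lambda-\lambda)+(\nabla\bar f-\nabla f)^T\lambda$$

and the bound on $\lambda$, we obtain, for arbitrary vectors $\bar x,\bar z,\bar\lambda$,

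$$|\nabla\mathcal H(t,\bar x,\bar z,\bar\lambda)-\nabla\mathcal H(t,x,z,\lambda)|\le C\big(|\bar x-x|+|\bar z-z|+|\bar\lambda-\lambda|\big).\tag{13}$$

Now let $(\bar x,\bar\lambda)$ solve (3) for the input $\bar z$. Grönwall's lemma gives $\|\bar x-x\|_\infty\le C\|\bar z-z\|_2$. Applied backward in time with (13), it gives the same bound for $\|\bar\lambda-\lambda\|_\infty$. Then (13) implies (11).

The function $\lambda^T(\bar x-x)$ vanishes at $0$ and at $T$, so the integral of its derivative is zero. Adding this integral to the expression inside the absolute value in (12) turns that expression into

$$\int_0^T\Big[\mathcal H(t,\bar x,\bar z,\lambda)-\mathcal H(t,x,z,\lambda)-\nabla\mathcal H(t,x,z,\lambda)\cdot(\bar x-x,\bar z-z)\Big]dt .$$

By (13) with $\bar\lambda=\lambda$, this Taylor remainder is bounded pointwise by $C(|\bar x-x|^2+|\bar z-z|^2)$. This proves (12).

This step used nothing about $z$ except a bound on $\|z\|_2$. Hence $I$ is Fréchet differentiable on all of $L^2$, with gradient $\Gamma$.

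*Step 2: the frozen problem.* The first term of (7) is $I(z+Ah)$, where $Ah=(k,k\circ r)$ is linear in $h$ and $\|A\|\le\sqrt2\,T$. Thus $M_v$ is differentiable everywhere, $M_v(0)=J(v)$, and

$$\langle\nabla M_v(0),h\rangle=\langle a,k\rangle+\langle b,k\circ r\rangle+\int_0^T\mathcal S_vk\,dt+\langle Pv,h\rangle .$$

The right side is $O(\delta)$, by (10) and the bound $\|\mathcal S_v\|_\infty\le C\|b\|_2\|v\circ r\|_2\le C$. Substitute $s=r(t)$ in its second term and recall that $k=0$ on $[r_0,0]$. By (6), the first three terms add up to $-\langle\dot\nu,k\rangle=\langle\nu,h\rangle$. Therefore $\nabla M_v(0)=g_v$, and

$$\nabla M_v(h)-g_v=A^*\big(\Gamma(z+Ah)-\Gamma(z)\big)+Ph .$$

With (11) and (12), we conclude that for every $h$,

$$\|g_v\|_2\le C,\qquad\|\nabla M_v(h)-g_v\|_2\le C\delta,\tag{14}$$

$$M_v(h)=J(v)+\langle g_v,h\rangle+O(\delta^2).\tag{15}$$

*Step 3: releasing the delay.* We prove that

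$$J(v+h)=M_v(h)+O(\delta^2)\qquad\text{for }\delta\le1.\tag{16}$$

Let $\bar u=u+k$ and $\bar r$ be the input and the delay law of $\bar v=v+h$. Let $q=\bar u\circ r$ be the frozen delayed input, and $d=\bar u\circ\bar r-q$ its error. Define

$$\mu(t)=\int_{r(t)}^{\bar r(t)}\phi(\bar u(s))\,ds,\qquad E(t)=\int_{r(t)}^{\bar r(t)}\phi(\bar u(s))\,\big(\bar u(s)-q(t)\big)\,ds .$$

Thus $\mu$ is the signed volume entering the pipe between the times $r$ and $\bar r$. Applying (1) to both controls gives, uniformly in $t$,

$$\mu(t)=\int_{r(t)}^t\big(\phi(\bar u)-\phi(u)\big)\,ds=\ell(t)+O(\delta^2),\qquad\ell(t):=\int_{r(t)}^t\phi'(u)\,k\,ds=O(\delta).\tag{17}$$

In particular, $\eta:=\|\bar r-r\|_\infty\le\|\mu\|_\infty/\phi_{\min}\le C\delta$. For $s$ between $r(t)$ and $\bar r(t)$,

$$|\bar u(s)-q(t)|\le\omega(t):=\int_{-\eta}^{\eta}|\bar v(r(t)+\sigma)|\,d\sigma .$$

Hence $|d|\le\omega$ and $|E|\le|\mu|\,\omega$. Minkowski's integral inequality and (9) give $\|\omega\|_2\le C\eta$, so

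$$\|d\|_2\le C\delta,\qquad\|E\|_2\le C\delta^2.\tag{18}$$

We have $E=\int_r^{\bar r}\phi(\bar u)\bar u\,ds-\mu q$, where the integral and $\mu$ are $C^1$ and $q\in H^1$. So $E\in H^1$, and Leibniz's rule applies to its definition. The integrand vanishes at the lower limit. At the upper limit, (2) gives $\phi(\bar u\circ\bar r)\,\dot{\bar r}=\phi(\bar u)$. We obtain the balance identity

$$\boxed{\ \phi(\bar u)\,d=\mu\,\dot q+\dot E\ }\tag{19}$$

We test it against $c=b/\phi(\bar u)=f_y(t,x,z)^T\lambda/\phi(\bar u)$. This is a locally Lipschitz function of $(t,x,z,\lambda,\bar u)$, a curve bounded in $H^1$, so $\|c\|_{H^1}\le C$. Moreover, $c(T)=0$ because $\lambda(T)=0$, and $E(0)=0$ because $\bar r(0)=r(0)$. Integration by parts and (18) give

$$\langle b,d\rangle=\langle c,\mu\dot q\rangle-\langle\dot c,E\rangle=\langle c,\mu\dot q\rangle+O(\delta^2).$$

In the last inner product, replace successively $\mu$ by $\ell$, $\dot q$ by $\dot y$, and $c$ by $b/\phi(u)$. Each replacement costs $O(\delta^2)$, by (17) and the bounds

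$$\|\dot q-\dot y\|_2=\|(h\circ r)\,\dot r\|_2\le C\delta,\qquad\|c-b/\phi(u)\|_\infty\le C\delta .$$

Since $\dot y/\phi(u)=(v\circ r)/\phi(y)$ by (2), we find

$$\begin{aligned}\langle b,d\rangle&=\int_0^T\frac{b(t)^Tv(r(t))}{\phi(y(t))}\int_{r(t)}^t\phi'(u(s))\,k(s)\,ds\,dt+O(\delta^2)\\&=\int_0^T\mathcal S_vk\,ds+O(\delta^2).\end{aligned}\tag{20}$$

The second equality is Fubini's theorem. Indeed, $k$ vanishes for $s<0$, and for $s,t\in[0,T]$ the condition $r(t)\le s\le t$ is equivalent to $s\le t\le r^{-1}(\min(s,r(T)))$.

Finally, both $(\bar u,q+d)$ and $(\bar u,q)$ lie within $C\delta$ of $z$ in $L^2$. Applying (12) to each and subtracting, we get

$$\begin{aligned}J(v+h)-M_v(h)&=I(\bar u,q+d)-I(\bar u,q)-\int_0^T\mathcal S_vk\,dt\\&=\langle b,d\rangle-\int_0^T\mathcal S_vk\,dt+O(\delta^2).\end{aligned}$$

Together with (20), this proves (16).

*Step 4: descent.* By (14)–(16), there is $C_0>0$ such that, whenever $\|v\|_2\le R$, (14) holds with $C=C_0$ and

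$$|J(v+h)-J(v)-\langle g_v,h\rangle|\le C_0\delta^2\qquad\text{for }\delta\le1.\tag{21}$$

Set $\alpha_0=4C_0$ and let $\alpha\ge\alpha_0$. Suppose that $J(v_n)\le J(v_1)$, as is the case for $n=1$. Then $\|v_n\|_2\le R$, so we may take $v=v_n$ and $h=v_{n+1}-v_n$.

A local solution of $\mathcal P_{n+1}$ is stationary, which means $\nabla M_v(h)=-\alpha h$. Since (14) holds for increments of any size,

$$\|g_v+\alpha h\|_2\le\tfrac14\alpha\delta,\qquad\text{and hence}\qquad\tfrac34\alpha\delta\le\|g_v\|_2\le\tfrac54\alpha\delta.\tag{22}$$

As $\|g_v\|_2\le C_0\le\alpha/4$, this forces $\delta\le1/3$. So (21) applies, and

$$J(v_{n+1})-J(v_n)\le\langle g_v+\alpha h,h\rangle-\alpha\delta^2+\tfrac14\alpha\delta^2\le-\tfrac12\alpha\delta^2 .$$

By (22), $\frac12\alpha\delta^2\ge\frac8{25\alpha}\|g_v\|_2^2\ge\frac1{4\alpha}\|g_v\|_2^2$. This proves (8) at rank $n$ and shows that $J(v_{n+1})\le J(v_1)$. By induction, (8) holds for all $n$. Summing and using Assumption 2,

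$$\frac1{4\alpha}\sum_{n\ge1}\|g_{v_n}\|_2^2\le\frac\alpha2\sum_{n\ge1}\|v_{n+1}-v_n\|_2^2\le J(v_1)-J^*.\tag{23}$$

Both limits follow. ∎

*Remark 7.* The two estimates deferred in Clerget et al. (2018) are consequences of this proof. Their perturbation is $\epsilon_{n+1}=g_{v_n}+\alpha(v_{n+1}-v_n)$, and (22) gives $\|\epsilon_{n+1}\|_2\le\frac13\|g_{v_n}\|_2$.

For the Lipschitz property, note that Steps 1–3 are valid for any $R$. Let $v$ and $v+h$ lie in the ball of radius $R$, and let $\|h'\|_2=\|h\|_2=\delta\le1/2$. Applying (21) to the pairs $(v,h)$, $(v+h,h')$ and $(v,h+h')$ yields $|\langle g_{v+h}-g_v,h'\rangle|\le6C_0\delta^2$. Taking the supremum over $h'$ and subdividing segments shows that $v\mapsto g_v$ is $6C_0$-Lipschitz on the ball.

## 4. EXAMPLE

The benchmark of Clerget et al. (2018) is the system $\ddot x-\dot x+x=u\circ r$, with $x(0)=1$, $\dot x(0)=0$, $u_0\equiv1$ and

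$$J(v)=\int_0^{10}\Big[(x-1.5)^2+0.1\,(u-1.5)^2+0.1\,v^2\Big]dt .$$

Take any smooth flow rate $\phi$ satisfying Assumptions 1 and 3. The remaining hypotheses hold because $f$ is linear, $L$ is quadratic and $J(v)\ge0.1\|v\|_2^2$. In particular, we may take $J^*=0$, and every control belongs to $\mathcal X$.

For $v_1=0$ we have $u\equiv x\equiv1$, so $J(v_1)=2.75$. For $\alpha\ge\alpha_0$, inequality (23) then gives

$$\min_{1\le n\le N}\|g_{v_n}\|_2\le\sqrt{11\alpha/N}.$$

We have not evaluated $\alpha_0$, and do not claim that the value $\alpha=5$ used in their computations exceeds it.

## 5. CONCLUSION

We have proved the convergence theorem of Clerget et al. (2018) under its original hypotheses, for arbitrary local solutions of the auxiliary problems. With the delay frozen, the problem is a delay-free one composed with an affine map. Identity (19) shows that releasing the delay changes the cost by the linear correction already built into the algorithm, up to a quadratic error. A large enough proximal weight absorbs that error.
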